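# The Regret–Spam Trade-off in Robust Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vial, Shakkottai and Srikant showed that $n$ honest agents, each responsible for $S\approx K/n$ arms of a $K$-armed bandit, can attain $O((S+m)\log(T)/\Delta)$ regret despite $m$ malicious agents. Their algorithm blocks poor recommenders for polynomial periods, so each malicious agent can deliver on the order of $\log\log T$ bad recommendations. We determine how far regret and this spam can be reduced together. Suppose the arms are numerous and have equal gaps, and let $c\log T$ be the Lai–Robbins cost of one arm. For algorithms that work for every $n$, we prove that the optimal regret with $\kappa\log^*T$ bad recommendations is $(S+m+(S-1)(m-\kappa)^+)\,c\log T$ to leading order, where $\log^*$ is the iterated logarithm. The regret constants at both ends of this curve are determined exactly for arbitrary gaps. Thus blocking periods can be nearly exponential at no cost, whereas permanent bans turn $S+m$ into $S+mS$. If $n$ is known and $m\ge n$, the spam needed for a substantial gain from collaboration is $\Theta((m/n)\log^*T)$. Finally, $\log\log T$ spam is unavoidable if agents recommend their most played arms.

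## 1 Introduction

In gossip-based bandit algorithms [2], each agent explores a small *sticky set* of arms and relies on recommendations for the rest. Vial, Shakkottai and Srikant [10] added malicious agents, who recommend arbitrary arms. Their defense is *blocking*: an agent whose recommendation performs poorly at time $t$ is ignored until time $t^\eta$. Blocks must expire, because the blocked agent may be honest and may be the only one responsible for the best arm.

This creates a second exploration problem, which concerns whom to listen to. The authors of [10] argue that polynomial blocking is the right scale for it, and they compare their rule to the escalating suspensions of online platforms. The comparison raises two questions:

1. How few bad recommendations can an honest agent read without increasing its regret?
2. If it insists on reading fewer, for instance by banning offenders permanently, how much regret must it accept?

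We answer both with lower bounds for general algorithms and matching upper bounds.

### 1.1 Our contributions

**Lower bound:** Divide time into about $\log^*T$ stages. We construct malicious agents each of whom, in every stage, either delivers a bad recommendation or forces the reader to explore $S$ arms (Theorem 1). They need no access to the rewards or random seeds of honest agents.

**Exact trade-off:** We give an algorithm that attains the optimal regret constant on every instance with any blocking period $e^{o(t)}$, and can be run with $m\log^*T+O(1)$ bad recommendations (Theorem 4). A variant with permanent bans has bounded spam and approaches the best regret constant possible under that constraint. For equal gaps, mixing the two gives the whole frontier (Corollary 1).

**Known number of honest agents:** If agents may rely on knowing $n$, and $m\ge n$, then halving the single-agent regret requires $\Omega((m/n)\log^*T)$ spam (Theorem 2). This order suffices even for regret $O((K+m)\log(T)/(n\Delta))$ (Theorem 5).

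**Limits of most-played recommendations:** If agents recommend as in [10], then $\Omega(\log\log T)$ spam is necessary whatever blocking rule they use (Theorem 3). So the scale chosen in [10] is right for its recommendation rule, and the improvement must come from changing that rule.

### 1.2 Related Work

The closest works are [10] and its extension to graphs [11]. Both use polynomial blocking, and their lower bounds concern particular algorithms. The Byzantine-resilient algorithms of [13, 14] assume a local honest majority and exchange reward statistics. Without malicious agents, the optimal regret constant is attainable by gossip [8], and cooperative algorithms can have expected communication that is bounded in $T$ [9, 12]. Our lower bounds show that expected spam cannot stay bounded at optimal regret once malicious agents are present.

We borrow several ideas. The lower bounds combine the change of measure of Lai and Robbins [5] with simulation arguments from Byzantine agreement [3]. The algorithm uses KL-based exploration [4; 7, Chapter 10], communicates only changes of the estimated best arm as in [9], and conveys information by silence [6]. The marked pairs behind Theorem 5 are a form of dispute control [1].

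### 1.3 Organization

Section 2 defines the model. Section 3 states the lower bounds, and Section 4 gives the algorithm and its guarantees. Section 5 concludes. Complete proofs are in Appendices A and B.

## 2 Preliminaries

There are $K\ge2$ Bernoulli arms with means in $(0,1)$ and a unique best arm. For the analysis, we label the instance under study so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Let $\Delta_k=\mu_1-\mu_k$ and $\Delta=\Delta_2$, and let $d$ be the Bernoulli KL divergence. Define
$$c_k=\frac{\Delta_k}{d(\mu_k,\mu_1)},\qquad c(C)=\sum_{k\in C\setminus\{1\}}c_k,\qquad \bar c=\max_{k\neq 1} c_k\le\frac1{2\Delta}.$$
The optimal regret of a single agent is $(c([K])+o(1))\log T$ [5].

There are $N=n+m$ agents, of whom an unknown set of $n$ are honest. Honest agent $i$ knows $N$, $K$, its index, and its sticky set $\hat S^{(i)}$ of size $S\le K-1$. As in [10], the best arm belongs to some honest agent's sticky set. A *configuration* consists of the means, the honest set, and sticky sets with this property.

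Each honest agent pulls one arm per time step and receives an independent reward. At each *epoch* $A_j=\lceil j^\beta\rceil$, where $\beta>1$, it posts one arm and may then read one other agent. Reading an honest agent returns that agent's post, and the poster is not notified. Reading a malicious agent returns an arm chosen by an arbitrary measurable *strategy*. Honest decisions depend only on the agent's own history and private random seed. The interval between consecutive epochs is a *phase*.

Let $T_k^{(i)}(T)$ count the pulls of arm $k$ by agent $i$ up to time $T$. The regret is $R_T^{(i)}=\sum_k\Delta_kT_k^{(i)}(T)$. A *bad recommendation* is a read that returns a suboptimal arm. The *spam* $X_T^{(i)}$ is the number of these that $i$ receives by time $T$. For a fixed configuration and honest agent $i$, put
$$\rho=\limsup_{T\to\infty}\frac{\sup\mathbb E R_T^{(i)}}{\log T},\qquad \kappa=\limsup_{T\to\infty}\frac{\sup\mathbb E X_T^{(i)}}{\log^*T},$$
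with suprema over malicious strategies.

An algorithm is *$h$-consistent* if $\sup\mathbb ER_T^{(i)}=o(T^a)$ for every $a>0$ and every honest $i$, in every configuration with $h$ honest agents. It is *consistent* if this holds for every $h\le N$. The algorithm of [10] is consistent.

Finally, let $\rho_x$ be $c(\hat S^{(i)})$ plus the sum of the $x$ largest $c_k$ among suboptimal arms outside $\hat S^{(i)}$, or of all of them if there are fewer than $x$.

## 3 General algorithms and lower bounds

**Theorem 1.** *For every consistent algorithm, configuration and honest agent, $\rho\ge\rho_m$. Moreover, for every $s\in\{2,\dots,S\}$,*
$$\rho+(s-1)\,\bar c\,\kappa\ \ge\ \rho_{ms}.$$

*Remark 1.* The first bound confirms, for consistent algorithms, the suspicion in [10] that regret must grow linearly in $m$. The second shows that $o(\log^*T)$ spam forces $\rho\ge\rho_{mS}$. If $mS\ge K$, this is the single-agent constant.

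*Proof sketch.* A malicious agent runs $s$ copies of the honest algorithm, each on a fictitious instance with a different best arm. It answers with arm 1 as long as all copies do. Otherwise it commits to a dissenting copy and delivers that copy's bad recommendation. The reader must explore the favored arm of every surviving copy. Any fabricated history of length $t$ is within a likelihood ratio $e^{O(t)}$ of an honest history, and this is negligible at horizon $e^{t^2}$. The attack can therefore be repeated about $\log^*T$ times. ∎

Theorem 1 uses the possibility that very few agents are honest. The next result applies when $n$ is known exactly.

**Theorem 2.** *Let $n\ge2$, $nS\ge K$ and $q=\lfloor m/(n-1)\rfloor\ge1$. For every $n$-consistent algorithm, every configuration with $n$ honest agents, and every honest agent,*
$$\rho\ \ge\ (1-\kappa/q)\,c([K]).$$

We next restrict attention to the recommendation rule of [2, 10, 11].

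**Theorem 3.** *Suppose an algorithm has $\rho<\infty$ for every configuration and honest agent, and honest agents always post a most played arm of the phase just ended. If $\rho<\rho_{m(S-1)}$ for agent $i$ in some configuration, then some malicious strategy gives*
$$\liminf_{T\to\infty}\frac{\mathbb EX_T^{(i)}}{\log\log T}>0.$$

*Remark 2.* For equal gaps and means bounded away from 0 and 1, the algorithm of [10] meets these hypotheses whenever $S+m$ is a small enough fraction of $\min\{mS,K\}$.

## 4 Proposed algorithm and upper bounds

The algorithm takes a parameter $\delta\in(0,1)$ and a nondecreasing *blocking schedule* $F:\mathbb N\to\mathbb N$ with $F(t)>t$ and $\log F(t)=o(t)$. Let $F^*(T)$ be the number of iterations of $F$ needed to reach at least $T$ from 1.

For $F(t)=\lceil e^{\sqrt t}\rceil$ we have $F^*(T)\le\log^*T+O(1)$. Indeed, once $t\ge31$, an iteration takes $y=\sqrt t/4$ to at least $e^{2y}/4\ge e^y$.

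**Initialization:** For an integer $b$ specified below, let $b_\ell=2^{\ell-1}b$ and $t_\ell=2^\ell Kb$. *Round* $\ell\ge1$ is the interval $(t_{\ell-1},t_\ell]$, of length $Kb_\ell$. Pulls before round 1 are arbitrary. Define
$$r_\ell=\sqrt{\frac{\log(2^{\ell+1}KF(t_{\ell+1})/\delta)}{2b_\ell}},\qquad \lambda(h)=\log(2^hh^2),\qquad \phi(\ell)=\min\{\ell':t_{\ell'-1}\ge F(t_\ell)\}.$$

Each agent holds an *incumbent* arm, which is fixed within a round. All agents start with the same incumbent. An agent *changes in round $\ell$* if its incumbent differs from that of round $\ell-1$. It is then *frozen*: its next change may not occur before round $\phi(\ell)$.

**Pulling arms:** In round $\ell$, the reading policy described below gives each arm a *level* $h_k\in\{0,\dots,\ell\}$, using information from earlier rounds. Arms of positive level are *watched*. Let $\hat\mu_{k,s}$ be the mean of the agent's first $s$ rewards from arm $k$. An agent with incumbent $a$ does the following.

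1. Pull $a$ until its total count is at least $b_\ell$. Set $x=\hat\mu_{a,b_\ell}$.
2. Pull each watched arm $k\ne a$ until it is *dismissed* or its count is at least $b_\ell$. It is dismissed if some $s\le b_\ell$, no larger than its count, satisfies $\hat\mu_{k,s}<x$ and $s\,d(\hat\mu_{k,s},x)\ge\lambda(h_k)$.
3. If a watched arm $k\ne a$ was not dismissed, bring every arm's count up to $b_\ell$. If one of the values $\hat\mu_{k,b_\ell}$ then exceeds all others by more than $2r_\ell$, make that arm the incumbent for round $\ell+1$, unless the freeze forbids it.
4. Pull $a$ for the rest of the round.

Steps 1–3 take at most $Kb_\ell$ pulls, so they fit in the round.

**Arm recommendations:** An agent publishes a *register* with values in a finite set $\Sigma$ as follows. One epoch is assigned to each triple $(u,a,y)\in[N]\times[K]\times\Sigma$. At this epoch, agent $u$ posts $a$ if its register differs from $y$, and posts another arm otherwise.

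To *query* $u$ for a set $Y\subseteq\Sigma$, a reader with incumbent $a$ reads the epochs $(u,a,y)$ for $y\in Y$. It stops at the first answer other than $a$, which we call a *hit* with value $y$. If the reader's incumbent is arm 1, a query costs one bad recommendation when it hits and none otherwise.

Each register is published afresh at every point where it may be queried. This takes a fixed number of epochs per round. We choose $b$ so that every round has enough of them, which is possible because $(t,2t]$ contains at least $(2^{1/\beta}-1)t^{1/\beta}-1$ epochs.

**Blocking:** Every agent publishes its incumbent in a register. It keeps a *record* of each other agent's incumbent, initialized to the common starting arm. To *check* $u$ is to query it for all arms other than its record. A hit replaces the record. There are two reading policies.

- *Forgiving.* Check every unblocked agent in each round. After a hit from $u$ in round $\ell$, next check $u$ in round $\phi(\ell)$. In round $\ell$, sticky arms have level $\ell$. The record of $u$ has level $\ell-\ell_u$, where $\ell_u$ is the round of the latest earlier hit from $u$, or 0 if there is none.
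- *Strict.* Proceed in the same way, but ban $u$ forever at its second hit. In that round, obtain its sticky set by querying a further register, taking the empty set if there is no hit. From then on, give level $\ell-\ell_u$ to every arm of this set, in place of the record.

An arm assigned several levels takes the largest, and an arm assigned none has level 0.

**Theorem 4.** *Suppose each agent chooses at the start to be forgiving with probability $p$ and strict otherwise. Then, for every configuration and honest agent,*
$$\rho\le p\,\rho_m+(1-p)\big(\rho_{mS}+n\delta\,c([K])\big),\qquad \sup\mathbb EX_T^{(i)}\le p\,m\,F^*(T)+O(1).$$

*Proof sketch.* An agent adopts a wrong arm at time $t$ with probability much smaller than $1/F(t)$. The resulting freezes therefore have finite expected cost. A block ends exactly when the sender's freeze ends, so it never hides an honest change. Finally, a recommended arm's level counts only the rounds since it was recommended. Each malicious agent thus contributes at most $\log_2T$ levels in total to a forgiving reader. ∎

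By Theorems 1 and 4, on every instance the optimal value of $\rho$ is $\rho_m$, and its infimum subject to $\kappa=0$ is $\rho_{mS}$. Taking $p=\min\{1,\kappa_0/m\}$ and $\delta\to0$ gives the full curve for equal gaps.

**Corollary 1.** *Suppose $c_k=c$ for all $k\ne1$ and $m\ge1$. Let $J$ be the number of suboptimal arms outside $\hat S^{(i)}$, and suppose $s=\min\{S,J/m\}$ is a positive integer. For every $\kappa_0\ge0$, the infimum of $\rho$ over consistent algorithms with $\kappa\le\kappa_0$ is*
$$c(\hat S^{(i)})+c\,\big(m+(s-1)(m-\kappa_0)^+\big).$$

*Remark 3.* Every schedule $F(t)=e^{o(t)}$ attains the optimal regret constant. Doubly exponential blocking would halve the spam to $\kappa=m/2$. By Corollary 1, any algorithm that achieves this pays for at least $m(s+1)/2$ non-sticky arms rather than $m$.

*Remark 4.* Long blocks need not inflate the additive term. For $p=1$, $\delta=1/2$ and $F(t)=\lceil e^{\sqrt t}\rceil$, the regret is at most $6(S+m)\log(T)/\Delta+\mathrm{poly}(N,K,1/\Delta)$. For $p=1$, Theorem 4 also holds in the setting of [11], where the honest subgraph is only connected, with $m$ replaced by the number of malicious neighbors. Appendix B.2 proves both statements.

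**Pooled reading for known $n$:** Let $n\ge2$ and $w=\lfloor(n+1)/3\rfloor\ge n/4$. Confirming a correct guess about a register causes no hit. We use this to update $w$ records for the price of one bad recommendation.

An agent is a *monitor* once it has changed twice. Agent $i$ treats $v$ as blocked if its record of $v$ has changed at least twice and the current round precedes $\phi(\ell')$, where $\ell'$ is the round of the *second-to-last* such change. In each round, $i$ does the following.

- **(a)** Check each unblocked $v$ whose record has changed fewer than twice. If $i$ is a monitor, check every unblocked $v$ instead. Then set a second register. For a monitor it holds the vector of records, with the monitor's incumbent as its own entry. For other agents it holds $\bot$.
- **(b)** For each $u\ne i$ in turn, call $v\ne i$ *eligible* if $v$ is unblocked, its record has changed at least twice, and $i$ has not marked the pair $(u,v)$. Query the second register of $u$ for the vectors that differ from $i$'s records at $w$ or more eligible agents. On a hit $z$, query each such agent $v$ for all arms other than $z_v$. If that query hits, mark $(u,v)$. Otherwise set the record of $v$ to $z_v$.

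The level of arm $k$ in round $\ell$ is the larger of $\lceil\ell/w\rceil$ and the number of consecutive immediately preceding rounds at whose ends at least $w$ records equaled $k$.

**Theorem 5.** *For $n\ge2$ and $\epsilon>0$, pooled reading with $F(t)=\lceil e^{\sqrt t}\rceil$ and $\delta$ small enough gives, in every configuration with $n$ honest agents,*
$$\rho\le\frac{4}{n}\big(c([K])+m\bar c\big)+\epsilon\,c([K]),\qquad \kappa\le\frac{8m}{n}+\epsilon.$$

*Remark 5.* For example, take equal gaps, $nS\ge K$ and $20\le n\le m<K$. By Theorems 2 and 5, the infimum of $\kappa$ over $n$-consistent algorithms that halve the single-agent regret constant lies between $m/(4n)$ and $8m/n$.

## 5 Conclusion

We determined the trade-off between regret and bad recommendations in robust multi-agent bandits. Optimal regret is compatible with $m\log^*T$ spam, and for equal gaps each unit of spam saved has an exact price. Knowledge of $n$ reduces the necessary spam by a factor of order $n$.

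The interior of the frontier for unequal gaps remains open, as do the exact constants for known $n$. Theorem 2 does not cover known $n>m+1$, and the start-up time of pooled reading is exponential in $N$.

## A Proofs of Theorems 1–3

In both appendices, each honest agent has an independent *reward table*. Its $s$-th pull of arm $k$ returns entry $(k,s)$.

### A.1 Scripted executions

Fix a configuration, an honest agent $i$, and numbers $\mu'\in(\mu_1,1)$ and $\varepsilon\in(0,1/2)$. For $k\ne1$, let $\mu^k$ be $\mu$ with coordinate $k$ raised to $\mu'$. Define
$$n_k(T)=\frac{(1-2\varepsilon)\log T}{d(\mu_k,\mu')},\qquad c_k'=\frac{(1-2\varepsilon)\Delta_k}{d(\mu_k,\mu')}\le c_k .$$
Then $c_k'\to c_k$ as $\varepsilon\downarrow0$ and $\mu'\downarrow\mu_1$. Say that $k$ is *explored at $T$* if $T_k^{(i)}(T)>n_k(T)$. Such an arm contributes at least $c'_k\log T$ to the regret. Let $\theta$ be the smallest value of $\min\{x,1-x\}$ over $x\in\{\mu_1,\dots,\mu_K,\mu'\}$.

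Let $\Lambda_{k,s}$ be the log-likelihood ratio of mean $\mu_k$ against mean $\mu'$ for the first $s$ entries of arm $k$ in $i$'s table. By the strong law, $\max_{s\le x}\Lambda_{k,s}/x\to d(\mu_k,\mu')$ almost surely. Hence the event
$$\mathcal L_T=\{\Lambda_{k,s}\le(1-\varepsilon)\log T\ \text{ for all }k\ne1,\ s\le n_k(T)\}$$
has probability tending to 1.

Choose disjoint, possibly empty *groups* $G_1,\dots,G_q$ of malicious agents, and give their members fictitious sticky sets. An arm $k\ne1$ is *plausible* for a group $G$ if it lies in the sticky set of an agent in $G\cup\{i\}$ and the algorithm is $(|G|+1)$-consistent.

A *script* $\pi$ deterministically assigns a mean vector to each group at each time. In the execution $\mathsf E_\pi$:

- Group members run the honest algorithm on fictitious rewards with the scripted means.
- Reads within a group, and reads between a group member and $i$, return the actual post.
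- Any other read by a group member is given the answer arm 1. All remaining answers of malicious agents are also arm 1.

We couple all these executions by using the same honest tables and the same seeds. The fictitious reward of $u$ at time $t$ is obtained by comparing the scripted mean with a uniform variable $U_{u,t}$ shared by all scripts.

**Lemma 1.** *Let $k$ be plausible for $G$. Let $M$ count the pulls by members of $G$, up to time $T$, whose scripted mean differs from the pulled arm's mean under $\mu^k$. For all large $T$, uniformly over $\pi$ and $z\ge0$, in $\mathsf E_\pi$,*
$$\mathbb P(\mathcal L_T,\ M\le z,\ k\text{ is not explored at }T)\le\theta^{-z}T^{-\varepsilon/2}.$$

*Proof.* Consider the configuration with means $\mu^k$ and honest set $G\cup\{i\}$. It is valid because $k$ is plausible. Let all other agents reproduce their behavior in $\mathsf E_\pi$, generating their own rewards and answering members of $G$ with arm 1. Let $\mathbb P'$ be the resulting law of the transcript through time $T$, including seeds and simulated rewards.

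The two transcript laws differ only in $i$'s rewards from arm $k$ and in the $M$ specified pulls. Therefore
$$\frac{d\mathbb P'}{d\mathbb P}\ge\theta^M\exp\big(-\Lambda_{k,T_k^{(i)}(T)}\big).$$
Let $\mathcal D$ be the transcript event that $M\le z$, arm $k$ is not explored, and $\Lambda_{k,T_k^{(i)}(T)}\le(1-\varepsilon)\log T$. It contains the event in the statement, and $\mathbb P(\mathcal D)\le\theta^{-z}T^{1-\varepsilon}\mathbb P'(\mathcal D)$.

On $\mathcal D$, agent $i$ has regret at least $(\mu'-\mu_1)(T-n_k(T))$ under $\mu^k$. Consistency and Markov's inequality give $\mathbb P'(\mathcal D)\le T^{-1+\varepsilon/2}$ for large $T$, uniformly over scripts. ∎

### A.2 The malicious strategy

Let $\tau_0=0$, $\tau_1=2$, and $\tau_{r+1}=\lceil\exp(\tau_r^2)\rceil$ for $r\ge1$. *Stage $r$* is $(\tau_{r-1},\tau_r]$. A group is *loud* in a stage if it gives $i$ a bad recommendation during that stage, and *quiet* otherwise.

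**Lemma 2.** *For each $g$, let $C_g$ be a nonempty set of arms plausible for $G_g$. There is a malicious strategy under which, with probability tending to 1 as $r\to\infty$, the following hold for every $g$:*

- *at least one arm of $C_g$ is explored at $\tau_r$;*
- *if $G_g$ is quiet in stage $r$, every arm of $C_g$ is explored at $\tau_r$.*

*Moreover, if $x_r$ is the expected number of loud groups in stage $r$, then $\liminf_r x_r\le\kappa$.*

*Proof.* At the start of each stage, make one copy of the simulated state of $G_g$ for each $k\in C_g$. Copy $k$ uses the means $\mu^k$ during the stage, with reads handled as in $\mathsf E_\pi$. All copies are initially *live*.

When $i$ reads $u\in G_g$, answer arm 1 if $u$ posts arm 1 in every live copy. Otherwise, choose a live copy in which $u$ posts another arm, give that answer, and discard the other copies. At the end of the stage, keep one live copy to start the next stage. All other malicious answers to honest agents are arm 1. A quiet group retains all its copies throughout the stage.

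At any time in stage $r$, select one live copy from each group. Let $\pi$ follow the copies kept in earlier stages and then the selected copies. We claim that the histories of the honest agents and of the selected copies equal those in $\mathsf E_\pi$. This follows by induction on time. A copy's only nonconstant outside input is the post of $i$. A group's only nonconstant output is its answer to $i$, and this agrees with every copy that remains live.

At most $K^{qr}$ deterministic scripts through stage $r$ can arise in this way. Consider one in which $G_g$ uses $\mu^k$ in stage $r$. Lemma 1 applies with $T=\tau_r$ and $z=N\tau_{r-1}$. By a union bound over scripts and groups, every such $k$ is explored in its execution, except with probability at most
$$\mathbb P(\mathcal L_{\tau_r}^c)+qK^{qr}\theta^{-N\tau_{r-1}}\tau_r^{-\varepsilon/2}.$$
This tends to 0, because $\log\tau_r\ge\tau_{r-1}^2$ and $r\le\tau_{r-1}$ for $r\ge2$. By the claim, the arm of every live copy is then explored in the actual execution. This proves both bullets.

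Finally, $y_r=4\tau_r^2$ satisfies $y_{r+1}\le e^{y_r}$ for $r\ge1$, so $\log^*\tau_r\le r+O(1)$. Since $\mathbb EX_{\tau_r}^{(i)}\ge x_1+\dots+x_r$, we get $\kappa\ge\liminf_r x_r$. ∎

### A.3 Proof of Theorem 1

Fix $s\in\{1,\dots,S\}$. Partition the non-sticky arms counted in $\rho_{ms}$ into at most $m$ nonempty sets $C_g$ of size at most $s$. Assign each to a one-agent group whose fictitious sticky set contains it. If $\hat S^{(i)}\setminus\{1\}$ is nonempty, assign it to an additional empty group, which is always quiet.

The sets $C_g$ are disjoint. On the event of Lemma 2, each loud group accounts for at most $s-1$ unexplored arms. Thus
$$\frac{\mathbb ER^{(i)}_{\tau_r}}{\log\tau_r}\ge\sum_g\sum_{k\in C_g}c_k'-(s-1)\bar c\,x_r-o(1).$$
Pass to a subsequence attaining $\liminf x_r$, then let $\varepsilon\downarrow0$ and $\mu'\downarrow\mu_1$. The case $s=1$ gives $\rho\ge\rho_m$, and the other cases give the second bound. ∎

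### A.4 Proof of Theorem 2

Take $q$ groups of size $n-1$. Since $nS\ge K$, each group's sticky sets can cover all arms outside $\hat S^{(i)}$. We may therefore take $C_g=\{2,\dots,K\}$ for every $g$, using only $n$-consistency.

Some group is quiet in stage $r$ with probability at least $1-x_r/q$. By Lemma 2,
$$\frac{\mathbb ER^{(i)}_{\tau_r}}{\log\tau_r}\ge\Big(1-\frac{x_r}q-o(1)\Big)\sum_{k\ne1}c_k'.$$
Take limits as in A.3. ∎

### A.5 Proof of Theorem 3

The algorithm is consistent, so the hypothesis and Theorem 1 imply $S\ge2$. Form the groups and sets of A.3 with $s=S-1$. Choose $\varepsilon$ and $\mu'$ so that $(1-m\varepsilon)c'>\rho$, where $c'=\sum_g\sum_{k\in C_g}c'_k$.

For each nonempty group, choose a suboptimal arm $k_g\notin C_g$ and include it in the member's sticky set. Let $\pi$ give this group, at all times, mean $\mu_{k_g}$ on arm $k_g$ and mean $\mu_{k_g}/2$ on every other arm. The malicious strategy is to run $\mathsf E_\pi$.

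For the member of $G_g$, this is an execution in which it alone is honest and $k_g$ is best. Hence the number $M_g(t)$ of its pulls of other arms by time $t$ satisfies $\mathbb EM_g(t)\le B\log t$ for some $B$ and all $t\ge2$. Set $M_g=0$ for the empty group. Fix an integer $D\ge2$ with $D\varepsilon/2>(B/\varepsilon)\log(1/\theta)$, and let $T=t^D$. We use three facts as $t\to\infty$.

1. With probability at least $1-m\varepsilon$, we have $M_g(t)\le z:=(B/\varepsilon)\log t$ for all $g$. This is Markov's inequality.
2. With probability $1-o(1)$, every post of every nonempty group $G_g$ during $(t,T]$ equals $k_g$. Indeed, each phase ending after $t$ has length $\Omega(t^{1-1/\beta})$. Any other post forces $M_g(T)$ to be at least half that length, whereas $\mathbb EM_g(T)=O(\log t)$.
3. For $k\in C_g$, let $\pi_k$ be $\pi$ with $G_g$ switched to $\mu^k$ after time $t$. The two executions agree through time $t$. Since $k\ne k_g$, the count $M$ of Lemma 1 in $\mathsf E_{\pi_k}$ is at most $M_g(t)$. By that lemma and the choice of $D$, the probability that $M_g(t)\le z$ while $k$ is unexplored at $T$ in $\mathsf E_{\pi_k}$ is $o(1)$.

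Let $p_t$ be the probability that $i$ receives a bad recommendation during $(t,T]$ in $\mathsf E_\pi$. If it receives none and the event in fact 2 holds, it reads no group member in that interval. Its history through $T$ is then the same in $\mathsf E_\pi$ and in every $\mathsf E_{\pi_k}$. Consequently,
$$\mathbb ER_T^{(i)}/\log T\ge(1-p_t-m\varepsilon-o(1))\,c'.$$
It follows that $\liminf_t p_t>0$. Summing over the disjoint intervals given by $t=2^{D^r}$ proves the theorem. ∎

## B Proofs of Theorems 4 and 5

### B.1 Lemmas common to all reading policies

Since $\log F(t)=o(t)$, we have $r_\ell\to0$. Let $\ell_\Delta$ be the first round from which $r_\ell<\Delta/4$ always holds. Round $\ell$ is *typical* for an agent if its table satisfies $|\hat\mu_{k,b_\ell}-\mu_k|\le r_\ell$ for every $k$. An agent is *settled* in a round if the round is typical, its incumbent is arm 1, and it dismisses every other watched arm.

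**Lemma 3.** *For each honest $v$, there are positive integer random variables $\gamma_v$ and $H_v$, depending only on its table, with the following properties.*

1. *$\mathbb Et_{\gamma_v}\le t_{\ell_\Delta}+4$. Also $\mathbb P(H_v>h)\le2\Delta^{-2}2^{-h}h^{-2}$ for $h\ge1$, and $\mathbb E2^{H_v}\le6\Delta^{-2}$.*
2. *If arm 1 has level at least $H_v$ in some round $\ell\ge\gamma_v$, then $v$ is settled in all later rounds.*
3. *With probability at least $1-\delta$, all rounds are typical for $v$. On this event, $v$ changes at most once.*

*Proof.* By Hoeffding's inequality, round $\ell$ is atypical with probability at most $\delta2^{-\ell}/F(t_{\ell+1})$. In a typical round, step 3 can select only arm 1. This proves part 3.

Let $e$ be the last atypical round, which is finite almost surely. Put $\gamma_v=\max\{\ell_\Delta,\phi(e+1)\}$, or $\gamma_v=\ell_\Delta$ if there is no atypical round. Minimality of $\phi$ gives $t_{\phi(\ell)}<4F(t_\ell)$, so
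$$\mathbb Et_{\gamma_v}\le t_{\ell_\Delta}+\sum_{\ell\ge1}4F(t_{\ell+1})\frac{\delta2^{-\ell}}{F(t_{\ell+1})}\le t_{\ell_\Delta}+4.$$

Set $y=\mu_1-\Delta/2$. Let $H_v$ be the least $h\ge1$ for which no $s$ satisfies both $\hat\mu_{1,s}<y$ and $s\,d(\hat\mu_{1,s},y)\ge\lambda(h)$. For $x\le y$,
$$d(x,\mu_1)\ge d(x,y)+d(y,\mu_1)\ge d(x,y)+\Delta^2/2.$$
The Chernoff bound therefore gives
$$\mathbb P(H_v>h)\le\sum_{s\ge1}e^{-\lambda(h)-s\Delta^2/2}\le2\Delta^{-2}2^{-h}h^{-2}.$$
Hence $\mathbb E2^{H_v}=2+\sum_{h\ge1}2^h\mathbb P(H_v>h)\le6\Delta^{-2}$. This proves part 1.

For part 2, every round $\ell\ge\gamma_v$ is typical and has $\hat\mu_{1,b_\ell}-\hat\mu_{k,b_\ell}>2r_\ell$ for all $k\ne1$. Suppose first that the incumbent is arm 1. Pinsker's inequality gives
$$b_\ell\,d(\hat\mu_{k,b_\ell},\hat\mu_{1,b_\ell})\ge8b_\ell r_\ell^2\ge4\ell\log2\ge\lambda(\ell).$$
So all other watched arms are dismissed, in this round and in every later one.

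Suppose instead that the incumbent is suboptimal. The value $x$ in step 1 is then below $y$. Arm 1 is not dismissed, because its level is at least $H_v$, and so step 3 selects it. The agent's latest change, if any, was to a suboptimal arm and occurred by round $e+1$. That freeze has expired, so arm 1 becomes the incumbent. ∎

Let $L=\lfloor\log_2T\rfloor$. Since $t_{\ell-1}\ge2^\ell$, only rounds up to $L$ begin by time $T$.

**Lemma 4.** *Suppose $i$ is settled in every round after a random round $\sigma$. Let $D_k$ be the largest level of arm $k$ in rounds $\sigma+1,\dots,L$, or 0 if there are no such rounds. Uniformly over strategies,*
$$\mathbb ER_T^{(i)}\le\mathbb Et_\sigma+(\log2)\sum_{k\ne1}c_k\,\mathbb ED_k+o(\log T).$$

*Proof.* Fix $\xi\in(0,\Delta/2)$. The finitely many rounds with $r_\ell>\xi$ cost a constant. In the remaining rounds after $\sigma$, suboptimal arms are pulled only in step 2, where $x\ge\mu_1-\xi$. A pull of $k$ when its count is $s\ge1$ therefore requires
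$$\hat\mu_{k,s}>\mu_k+\xi\qquad\text{or}\qquad s\,d(\mu_k+\xi,\mu_1-\xi)<\lambda(D_k).$$
By Hoeffding's inequality, the expected number of $s$ satisfying the first condition is at most $1/(2\xi^2)$. With the convention $\lambda(0)=0$, the expected number of these pulls is at most
$$1+\frac1{2\xi^2}+\frac{\mathbb E\lambda(D_k)}{d(\mu_k+\xi,\mu_1-\xi)}.\tag{1}$$
Now use $\lambda(D_k)\le D_k\log2+2\log L$ and $D_k\le L$. Since $\xi$ can be arbitrarily small, the lemma follows. ∎

Let $\mathcal W$ be the event that some honest agent has an atypical round. By Lemma 3, $\mathbb P(\mathcal W)\le n\delta$.

### B.2 Proof of Theorem 4

**Early regime.** A block that follows an honest change ends in the same round as the sender's freeze. By induction, every change of an honest agent is detected, in the round in which it occurs, by each honest agent that has not banned it.

Let $i^*$ be an honest agent with arm 1 in its sticky set, and put $\ell^*=\max\{\gamma_{i^*},H_{i^*}\}$. By Lemma 3, $i^*$ is settled from round $\ell^*+1$ on. Hence, at every other honest agent, arm 1 has level at least $\ell-\ell^*-1$ in each round $\ell\ge\ell^*+2$. This remains true if $i^*$ has been banned, since its sticky set contains arm 1. All honest agents are thus settled from round
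$$\sigma=1+\max\Big\{\ell^*,\ \max_{v\ne i^*}\gamma_v,\ \max_{v\ne i^*}(\ell^*+1+H_v)\Big\}$$
on, where $v$ ranges over honest agents. For $v\ne i^*$, the variables $H_v$ and $\ell^*$ are independent, so $\mathbb Et_{\ell^*+1+H_v}=2\,\mathbb Et_{\ell^*}\,\mathbb E2^{H_v}$. Bounding maxima by sums gives
$$\mathbb Et_\sigma=O\big(n\Delta^{-2}(t_{\ell_\Delta}+t_0\Delta^{-2})\big).\tag{2}$$
Note that $\sigma$ depends only on the reward tables.

**Late regret.** Suppose $i$ is forgiving. After round $\sigma$, a suboptimal non-sticky arm $k$ can be watched only on behalf of a malicious agent. To reach level $D_k$, it must be watched on behalf of one such agent for $D_k$ rounds. Each malicious agent accounts for one arm per round, so $\sum D_k\le mL$ over these arms. Since also $D_k\le L$ for every arm,
$$\sum_{k\ne1}c_kD_k\le\rho_mL.$$

Suppose $i$ is strict. Outside $\mathcal W$, no honest agent is banned, and each malicious agent accounts for at most $S$ arms per round. The same argument gives the bound $\rho_{mS}L$. On $\mathcal W$, the sum is at most $c([K])L$. The choice of policy is independent of $\mathcal W$, so Lemma 4 gives the stated regret bound.

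**Spam.** Each round contains a bounded number of reads, and $\mathbb E\sigma<\infty$. After round $\sigma$, every bad recommendation is a hit from a malicious agent. A strict reader receives at most three hits from each agent. For a forgiving reader, successive hit times $t<t'$ from one agent satisfy $t'>F(t)$, so at most $F^*(T)$ occur by time $T$. ∎

**Proof of Remark 4.** For $p=1$, each round needs $NK^2$ epochs, so we may take $t_0=O((NK^2)^\beta)$. The stated choices of $F$ and $\delta$ give $t_{\ell_\Delta}=O(t_0+K^2\Delta^{-4})$, so (2) is polynomial. Apply (1) with $\xi=\Delta/4$, which is valid in all rounds after $\sigma$. The bounds $d(\mu_k+\xi,\mu_1-\xi)\ge\Delta_k^2/2$, $\lambda(D_k)\le3D_k\log2$ and $\sum_{k\ne1}D_k\le(S+m)L$ give the first statement.

On a graph, agents check only their neighbors. Root a spanning tree of the honest subgraph at $i^*$. Set $\sigma_{i^*}=\ell^*$, and set $\sigma_v=\max\{\gamma_v,\sigma_u+1+H_v\}$ when $u$ is the parent of $v$. By induction, $v$ is settled after round $\sigma_v$. Moreover $\mathbb Et_{\sigma_v}<\infty$, because $H_v$ is independent of $\sigma_u$. Take $\sigma=1+\max_v\sigma_v$. The late regret and spam arguments then involve only malicious neighbors. ∎

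### B.3 Proof of Theorem 5

**Claim.** *At the end of each round, every honest agent has at most $w-1$ incorrect records of honest agents.*

*Proof.* Whenever a record of an honest $v$ is changed, in (a) or in (b), it is set to $v$'s current incumbent.

Suppose the last two changes to this record occurred in rounds $\ell'<\ell$. Then $v$ itself changed in a round of $(\ell',\ell]$. After the last such change it cannot change again before round $\phi(\ell')$. Thus the record of a blocked honest agent is correct.

It follows that, after (a), an honest monitor has correct records of all honest agents. An honest agent that is not a monitor causes no hit on its second register. Hence no pair of honest agents is ever marked.

Now suppose $i$ has an incorrect record of an honest $v$ after (a). Then $v$ is unblocked and its record has changed at least twice. So $v$ is a monitor, and it is eligible for every honest $u$ as long as its record is incorrect. In particular, an honest monitor $u\ne i$ exists. When $i$ reaches $u$ in (b), either fewer than $w$ honest records are incorrect, or the query hits and all of them are corrected. No correct honest record becomes incorrect within the round. ∎

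**Early regime.** Fix an honest $v$. Let $H_{-v}$ be the $w$-th largest $H_u$ among the other $n-1$ honest agents, and put
$$\ell_v^*=\max\Big\{wH_{-v},\ \max_{u\ne v}\gamma_u\Big\},$$
where $u$ ranges over honest agents. By independence and Lemma 3,
$$\mathbb P(H_{-v}>h)\le\binom nw(2\Delta^{-2})^w\,2^{-wh}h^{-2w}.$$
Hence $\mathbb Et_{\ell_v^*}<\infty$.

Every level in round $\ell$ is at least $\ell/w$. So all but at most $w-1$ of the other honest agents are settled from round $\ell_v^*+1$ on. By the Claim, at the end of each such round, at least $n-1-2(w-1)\ge w$ of $v$'s records equal arm 1. Arm 1 therefore has level at least $\ell-\ell_v^*-1$ at $v$ in round $\ell$. All honest agents are settled from round
$$\sigma=1+\max_v\max\{\gamma_v,\ell_v^*+1+H_v\}$$
on. Since $H_v$ is independent of $\ell_v^*$, we have $\mathbb Et_\sigma<\infty$.

**Late regret.** Outside $\mathcal W$, each honest agent changes at most once and is checked in every round. From the end of round $\sigma$ on, all honest records equal arm 1. So at most $m/w$ suboptimal arms have $w$ or more records at the end of any such round, and
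$$\sum_{k\ne1}c_kD_k\le c([K])\big(\lceil L/w\rceil+\sigma\big)+\bar c\,mL/w.$$
On $\mathcal W$, the sum is at most $c([K])L$. Lemma 4 gives
$$\rho\le\frac{c([K])+m\bar c}{w}+n\delta\,c([K]).$$

**Spam.** The rounds $\ell_1\le\ell_2\le\cdots$ in which any one record changes satisfy $\ell_{j+2}\ge\phi(\ell_j)$. Each record therefore changes at most $2F^*(T)$ times in the rounds that begin by time $T$.

Rounds up to $\sigma$ contribute $O(1)$ expected spam. Afterwards every bad recommendation is a hit, and hits are of three kinds:

- A hit in (a) changes a record.
- A hit on a second register is followed by at least $w$ record changes or by a new mark.
- Any other hit in (b) creates a new mark.

There are at most $N^2$ marks. Outside $\mathcal W$, agent $i$ is never a monitor and no honest agent is ever eligible. There are then at most $2N$ hits in (a), and at most $2mF^*(T)/w+2N^2$ hits in (b). On $\mathcal W$, there are at most $2NF^*(T)+2N^2$ hits in total. Hence
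$$\kappa\le 2m/w+2Nn\delta.$$
Using $w\ge n/4$ and taking $\delta\le\epsilon/(2Nn)$ completes the proof. ∎
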